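# The Probabilistic Perron-Frobenius Theorem: a Proof by Squaring

Claude

*Autonomous unpublished manuscript*

## Abstract

A large random symmetric matrix whose independent entries share a distribution with positive mean has, with high probability, a positive leading eigenvector. This is so even when a fixed fraction of its entries are negative. Wolf and Shashua proved it for Gaussian and for bounded entries, in order to explain why their feature selection algorithm returns positive weights. Their proof combines eigenvalue estimates from random matrix theory with a perturbation analysis of the eigenvector.

In this work we give a proof that needs neither. The square of the matrix is entrywise positive with high probability, because each off-diagonal entry of the square is a sum of independent terms with positive mean. The classical argument for positive matrices then applies. The proof is self-contained, treats Gaussian and bounded entries together, and gives an exponentially small failure probability. A variant covers every distribution with positive mean and finite variance.

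## 1. Introduction

Spectral methods in ranking, clustering and feature selection often read the entries of a leading eigenvector as weights, which makes sense only when those entries share a sign. For a matrix with positive entries this is guaranteed by the theorem of Perron (1907). Many matrices met in practice, however, are positive only on average. One example is the matrix whose leading eigenvector supplies the feature weights in the $Q-\alpha$ algorithm of Wolf and Shashua (2005). They model it by a symmetric $n\times n$ matrix $G$ whose entries on and below the diagonal are independent $N(\mu,\sigma^2)$ variables, with $\mu>0$ and $\sigma$ fixed. Their main result (Theorem 10 there) says that the leading eigenvector of $G$ is positive with probability tending to 1. They also extend it to bounded entries.

The original proof works in three stages. First, the results of Wigner (1958) and of Füredi and Komlós (1981) bound the spectrum of the noise $G-\mathrm E\,G$ and the non-leading eigenvalues of $G$. Second, the leading eigenvalue is located, and its eigenvector is shown to be close to the constant vector in Euclidean norm. Third, this is turned into a statement about each coordinate. The eigenvector depends on the rows of $G$, so the last stage uses an estimate that is uniform over a spherical cap, which the authors credit to Ofer Zeitouni.

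Much finer information about the coordinates of eigenvectors has been obtained since (see O'Rourke et al., 2016, for a survey). Mitra (2009) gives two short proofs of an entrywise estimate for random graphs. Eldridge et al. (2018) expand the perturbed eigenvector in a series, and Abbe et al. (2020) combine the Davis-Kahan theorem with a leave-one-out argument. The shortest earlier routes to the theorem that we know of still have the same three stages: a spectral bound on the noise, a perturbation argument, and a passage to individual coordinates.

A separate, deterministic line of work studies matrices that have a positive power (Brauer, 1961; Johnson and Tarazaga, 2004; Noutsos, 2006). It is well known there that Perron's conclusions can be drawn from a power of the matrix. Labbé and Labbé (2015), for example, open with a $2\times2$ matrix that has a negative entry and a positive square. Inner products between rows are also a familiar source of spectral information for quasi-random graphs (Chung et al., 1989).

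In this paper we observe that *the random matrix $G$ has a positive square with high probability, and that this, together with the signs of its row sums, proves the theorem.* The two ingredients are classical: the variational proof of Perron's theorem for symmetric matrices, and the exponential moment method of Chernoff (1952). Both are written out below. Our contribution is their use for this theorem, which we have not seen elsewhere.

The approach is simpler in several ways. First, no eigenvalue or spectral norm is estimated, so nothing from random matrix theory is quoted or reproved. Second, the eigenvector is never approximated. Third, the eigenvector appears in no probability estimate, so its dependence on the rows needs no attention. Finally, one calculation serves both Gaussian and bounded entries. The complete proof consists of Lemma 1 and the proof of Theorem 2. The appendix is used only for the extension in Section 3.2.

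## 2. An Algebraic Condition for Positivity

Inequalities between vectors or matrices are meant entrywise, and $\mathbf 1$ is the all-ones vector. A *leading eigenvector* is one that belongs to the largest eigenvalue.

If $G$ is symmetric, the entries of $G^2$ are the inner products between its rows, and every eigenvector of $G$ is an eigenvector of $G^2$. Squaring loses the signs of the eigenvalues, and the row sums recover the one sign that we need.

**Lemma 1 (Positive Square)** *Let $G$ be a real symmetric matrix with $G^2>0$ and $G\mathbf 1>0$. Then the largest eigenvalue of $G$ is simple, exceeds all the others in absolute value, and has a positive eigenvector.*

**Proof:** Let $\lambda$ be any eigenvalue of maximal absolute value, and let $\mathbf v$ be any unit eigenvector for it. Then $\mathbf v$ maximizes $\mathbf x^\top G^2\mathbf x$ over unit vectors. If $\mathbf v$ had entries of both signs, replacing its entries by their absolute values would strictly increase this form, since $G^2>0$. So, up to sign, $\mathbf v\ge0$, and then $\lambda^2\mathbf v=G^2\mathbf v>0$ gives $\mathbf v>0$.

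Next, $\lambda\,\mathbf 1^\top\mathbf v=(G\mathbf 1)^\top\mathbf v>0$, so $\lambda>0$. Hence the only eigenvalue of maximal absolute value is the largest one. It is simple because two positive vectors cannot be orthogonal. □

## 3. Positivity of the Leading Eigenvector

Throughout, $X$ is a real random variable with mean $\mu>0$ whose distribution does not depend on $n$. The matrix $G=(g_{ij})$ is symmetric of size $n\times n$, and its entries for $i\ge j$ are independent copies of $X$.

The reason to expect Lemma 1 to apply is easy to state. In a single entry of $G$ the noise may be much larger than the mean. In the inner product of two distinct rows, the means add up to $n\mu^2$, while the fluctuations are only of order $\sqrt n$.

### 3.1 Gaussian and Bounded Entries

**Theorem 2 (Probabilistic Perron-Frobenius)** *Suppose that $X$ is Gaussian or bounded, or more generally that $\mathrm E\,e^{sX^2}<\infty$ for some $s>0$. Then there is $\theta\in(0,1)$, depending only on the distribution of $X$, such that with probability at least $1-n^2\theta^{n-1}$ the largest eigenvalue of $G$ is simple and has a positive eigenvector. In particular, for every $\epsilon>0$ this probability is at least $1-\epsilon$ for all sufficiently large $n$.*

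**Proof:** Let $X,Y,Z$ be independent and identically distributed, and let $\xi$ be any one of
$$X,\qquad XY,\qquad X(Y+Z).$$
Then $\mathrm E\,\xi>0$, and $\mathrm E\,e^{s|\xi|}<\infty$ because $|\xi|\le1+X^2+Y^2+Z^2$. The function $t\mapsto\mathrm E\,e^{-t\xi}$ is therefore differentiable at $0$, where it has value $1$ and derivative $-\mathrm E\,\xi<0$. So we can fix $t>0$ and $\theta<1$ such that $\mathrm E\,e^{-t\xi}\le\theta$ for all three choices of $\xi$.

For $i\ne j$ we have
$$(G^2)_{ij}=g_{ij}(g_{ii}+g_{jj})+\sum_{k\ne i,j}g_{ik}g_{jk}.\tag{1}$$
No entry $g_{ab}=g_{ba}$ occurs in two of these $n-1$ summands, so they are independent. The first is distributed as $X(Y+Z)$ and the others as $XY$. By Markov's inequality,
$$P\big((G^2)_{ij}\le0\big)\le\mathrm E\,e^{-t(G^2)_{ij}}\le\theta^{n-1}.$$
Each row sum consists of $n$ independent copies of $X$, so in the same way $P\big((G\mathbf 1)_i\le0\big)\le\theta^n$.

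By the union bound, with probability at least $1-n^2\theta^{n-1}$ all row sums of $G$ and all off-diagonal entries of $G^2$ are positive. The diagonal entries of $G^2$ are then positive too, being the squared lengths of nonzero rows. Lemma 1 completes the proof. □

### 3.2 The Finite Variance Case

Theorem 2 contains both cases proved by Wolf and Shashua. When they describe their result informally (in their Section 4.1), they ask only for a positive mean and a bounded variance. That wider statement also follows by squaring, and the eigenvector is in fact nearly constant.

**Theorem 3 (Finite Variance)** *Suppose that $\mathrm E\,X^2<\infty$, and let $0<\delta<1$. With probability tending to 1 as $n\to\infty$, the largest eigenvalue of $G$ is simple and has an eigenvector with all entries in $[1-\delta,1]$.*

**Proof:** Given in Appendix A.

## 4. Conclusions

The leading eigenvector of a random symmetric matrix with positive mean, and with Gaussian or bounded entries, is positive for a geometric reason. With high probability the rows form acute angles with one another and with the all-ones vector. Each of these conditions involves at most two rows and is settled by a single tail bound.

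Perturbation methods remain stronger for a different question, in which $\mu/\sigma$ shrinks with $n$. For Gaussian noise they reach ratios of order $\sqrt{(\log n)/n}$ (Abbe et al., 2020), whereas the mean of (1) dominates its standard deviation only when $\mu/\sigma\gg n^{-1/4}$. Also, like the original theorem, our results concern the model with independent entries. They make no claim about the dependent matrix that the $Q-\alpha$ iteration produces.

## Appendix A. The Finite Variance Case

**Theorem 3 (Finite Variance)** *Suppose that $\mathrm E\,X^2<\infty$, and let $0<\delta<1$. With probability tending to 1 as $n\to\infty$, the largest eigenvalue of $G$ is simple and has an eigenvector with all entries in $[1-\delta,1]$.*

**Preliminaries:** Let $\|A\|=\max_i\sum_j|a_{ij}|$. This is the operator norm induced by the maximum norm on vectors, so $\|AB\|\le\|A\|\,\|B\|$. Put $J=\mathbf 1\mathbf 1^\top$ and
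$$D=G^2-n\mu^2J.$$
In place of the positivity of every entry of $G^2$, we will use the smallness of $\|D\|$. The first lemma controls the error made by truncating the entries.

**Lemma 4 (Row Sums)** *If each row of a random $n\times n$ matrix $A$ consists of $n$ independent copies of a square-integrable variable $U$, then $\mathrm E\,\|A\|^2\le2n^2\,\mathrm E\,U^2$.*

**Proof:** Let $S_i=\sum_j|a_{ij}|$ and $m=n\,\mathrm E|U|$. Then $\max_iS_i^2\le2m^2+2\sum_i(S_i-m)^2$. The right-hand side has expectation $2n^2(\mathrm E|U|)^2+2n^2\,\mathrm{Var}\,|U|=2n^2\,\mathrm E\,U^2$. □

**Lemma 5 (Nearly Constant Square)** *If $\mathrm E\,X^2<\infty$, then $\mathrm E\,\|D\|=o(n^2)$, whatever the sign of $\mu$.*

**Proof:** Suppose first that $X$ is bounded. The diagonal entries of $D$ are then $O(n)$, uniformly. By (1), each off-diagonal entry $d_{ij}$ is a sum of $n-1$ independent, uniformly bounded variables of mean zero. When its fourth power is expanded, only the $O(n^2)$ terms in which no summand appears exactly once can have nonzero expectation. Thus $\mathrm E\,d_{ij}^4=O(n^2)$, and Hölder's inequality gives
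$$\mathrm E\max_i\Big(\sum_{j\ne i}|d_{ij}|\Big)^4\le n^3\sum_i\sum_{j\ne i}\mathrm E\,d_{ij}^4=O(n^7).$$
Hence $\mathrm E\,\|D\|=O(n^{7/4})$.

In general, let $X_K$ equal $X$ when $|X|\le K$ and $0$ otherwise, and let $\mu_K=\mathrm E\,X_K$. Truncate the entries of $G$ in the same way to obtain $B$, and put $R=G-B$. Then
$$D=(B^2-n\mu_K^2J)+GR+RB+n(\mu_K^2-\mu^2)J.$$
Apply the bounded case to the first term, and the Cauchy-Schwarz inequality with Lemma 4 to the next two. Since $\|J\|=n$, we obtain
$$\limsup_{n\to\infty}\frac{\mathrm E\,\|D\|}{n^2}\le4\sqrt{\mathrm E\,X^2\cdot\mathrm E\,(X-X_K)^2}+|\mu_K^2-\mu^2|.$$
The right-hand side tends to $0$ as $K\to\infty$, by dominated convergence. □

**Proof of Theorem 3:** The largest eigenvalue $\lambda$ is at least $\mathbf 1^\top G\mathbf 1/n$, which has mean $\mu n$ and variance at most $2\,\mathrm{Var}\,X$. By Chebyshev's inequality, and by Markov's inequality with Lemma 5, we have with probability tending to 1
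$$\lambda\ge\frac{\mu n}{2}\qquad\text{and}\qquad\|D\|\le\frac{\delta\mu^2n^2}{8}\le\frac{\delta\lambda^2}{2}.$$
On this event, let $\mathbf v$ be any leading eigenvector, scaled so that $v_p=1=\max_i|v_i|$ for some $p$. We have
$$\lambda^2\mathbf v=G^2\mathbf v=n\mu^2(\mathbf 1^\top\mathbf v)\mathbf 1+D\mathbf v.$$
Subtracting coordinate $i$ from coordinate $p$ cancels the constant vector and leaves
$$\lambda^2(1-v_i)=(D\mathbf v)_p-(D\mathbf v)_i\le2\|D\|\le\delta\lambda^2.$$
So $1-\delta\le v_i\le1$ for all $i$. Every leading eigenvector is thus a multiple of a positive vector. No two of them can be orthogonal, and therefore $\lambda$ is simple. □
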